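\documentclass[onecolumn,aps,floatfix]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\Real}{\mathbb{R}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assume}{Assumption}
\newtheorem{rem}{Remark}

\begin{document}
\title{The forecasting horizon of aggregation kinetics with an unknown kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far ahead the Smoluchowski equations, with a source of monomers and mono-disperse initial data, can be forecast when the kernel is unknown. All densities are observed with absolute error $\varepsilon=e^{-L}$ over a fixed interval of time. For kernels lying between a positive constant and a multiple of $i+j$, we prove that one exact trajectory determines every reaction rate, and that a noisy one determines the rates, within a power of $\varepsilon$, up to sizes of order $L/\log L$. We then consider kernels which are comparable to $i^\mu j^\nu+i^\nu j^\mu$ and obey a matching bound on first differences, with $0\le\lambda=\mu+\nu<1$ and $0\le\nu-\mu<1$. If the comparison constant is large enough, the worst-case horizon of the best possible forecast over this class is $L^{(1-\lambda)/(3-\lambda)+o(1)}$. Forecasts can thus fail long before the typical cluster outgrows the sizes visible in the data. The cause is an instability of the small clusters, triggered by exponentially rare large ones.
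\end{abstract}

\maketitle

\section{Introduction}

Aerosols, colloids, polymers and planetary rings all evolve by the merging of clusters, and all are modelled by the Smoluchowski equations \cite{Krapivsky,Leyvraz}. The merging rates are often poorly known, while the size distribution can be measured for some time. It is therefore attractive to forecast the distribution directly from the measurements. Lukashevich, Tyukin and Brilliantov \cite{LTB} proposed such a method for systems with a source of monomers. It cuts the densities off at a level $\varepsilon$, fits them over a short interval by small neural networks, and continues the fit in time without using the kernel. Learned models of aerosol coagulation are also being developed \cite{Tang}.

How far can any such forecast reach? The experiments in \cite{LTB} extend the time by a factor of four. The error bound proved there is conditional: it involves an assumed modulus of inferability, and the unknown distance between the best fits on the short and on the long interval. Analytic continuation alone offers little. For a function known only to be bounded in a strip, a fixed fraction of the correct digits is lost per unit time \cite{Trefethen}, which gives a horizon of order $\log\log(1/\varepsilon)$. Another route is to recover the kernel first. Numerical inversion schemes exist for self-similar or stationary data \cite{Wright,Jones} and for time-dependent data \cite{Onishi}, and the recovery of initial data has been analysed in \cite{Le}. We know of no stability theorem for the full infinite kernel from a single trajectory, and of no result identifying the horizon.

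In this work we prove such a stability theorem, and we find the exponent of the worst-case horizon. The exponent is obtained for classes of regular kernels of degree $\lambda\in[0,1)$ with a sufficiently large comparison constant (Assumption \ref{as:regular}). These classes cover the three kernels tested in \cite{LTB} and the Brownian kernel. Put $L=\log(1/\varepsilon)$ and $\beta=2/(1-\lambda)$. The argument has four steps.

\begin{itemize}
\item First, we continue the data back to the initial instant, where the equations for the unknown rates become triangular. This recovers the rates up to a size $n$ of order $L/\log L$.

\item Second, we bound the population of clusters larger than $n$ from both sides. At time $t$ its logarithm is of order $-n/t^\beta$, up to logarithmic terms in $t$. Only these clusters feel the unrecovered rates.

\item Third, we show that errors grow at most exponentially in time. The forecast is thus reliable while $T\ll n/T^\beta$.

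\item Fourth, we construct a positive kernel for which exponential growth does occur, and for which it is triggered by a change of the rates at invisible sizes.
\end{itemize}

The resulting exponent is $1/(1+\beta)=(1-\lambda)/(3-\lambda)$. One might have expected the forecast to last until the typical size $T^\beta$ reaches $L$, which would give $(1-\lambda)/2$. For bounded kernels the two values are $1/3$ and $1/2$.

Section \ref{sec:formal} describes the equations, the kernels and the forecasting problem. The results are stated in Section \ref{sec:results}. Their limitations, and the earlier ideas used in the proofs, are discussed in Section \ref{sec:discussion}, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Data-driven forecasting of aggregation processes}\label{sec:formal}

\subsection{Aggregation equations with a source}

The densities $c_k(t)$ of clusters of size $k\ge1$ satisfy
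\begin{equation}\label{eq:smol}
\dot c_k=Q_K(c)_k+\delta_{k,1},\qquad c_k(0)=\delta_{k,1},\qquad
Q_K(c)_k=\frac12\sum_{i+j=k}K_{ij}c_ic_j-c_k\sum_{j\ge1}K_{kj}c_j ,
\end{equation}
where $K_{ij}=K_{ji}$. A solution is understood to be non-negative, with $\sum_k e^{qk}c_k$ bounded on each bounded time interval for some $q>0$ depending on the interval. For the kernels below it exists, is unique, and has mass $\sum_k kc_k=1+t$ (Lemma \ref{lem:analytic}). We denote it by $c^K$.

\subsection{The classes of kernels}

Fix $\kappa\ge1$. Recovery of the kernel needs only the following.

\begin{assume}[Positivity and linear growth]\label{as:linear}
$\kappa^{-1}\le K_{ij}\le\kappa(i+j)$ for all $i,j$.
\end{assume}

For long times we also need the order of growth. Fix exponents $\mu,\nu$ with
\begin{equation}\label{eq:range}
0\le\lambda=\mu+\nu<1,\qquad 0\le\nu-\mu<1,
\end{equation}
and set
\[
h_{ij}=i^\mu j^\nu+i^\nu j^\mu,\qquad
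\gamma=\frac{1-\lambda}{2},\qquad \beta=\frac1\gamma,\qquad
\alpha=\frac1{1+\beta}=\frac{1-\lambda}{3-\lambda}.
\]
The condition $\nu-\mu<1$ is the one under which a source can sustain a stationary state \cite{FLNV}.

\begin{assume}[Regular kernels]\label{as:regular}
For all $i,j$,
\[
\kappa^{-1}h_{ij}\le K_{ij}\le\kappa h_{ij},\qquad |K_{i+1,j}-K_{ij}|\le\kappa h_{ij}/i .
\]
\end{assume}

The set of these kernels is denoted by $\mathcal K$. Neither homogeneity nor low rank is required. Since $2\le2(ij)^{\lambda/2}\le h_{ij}\le2(i+j)$, members of $\mathcal K$ satisfy Assumption \ref{as:linear} with $2\kappa$ in place of $\kappa$.

\subsection{General framework}

Fix an observation interval $I=[\tau_1,\tau_2]$ with $0\le\tau_1<\tau_2$. We call $y=(y_k(t))$ \emph{$\varepsilon$-data for $K$} if $|y_k(t)-c^K_k(t)|\le\varepsilon$ for all $k\ge1$ and $t\in I$. Densities cut off at the level $\varepsilon$, as in \cite{LTB}, are an example. A \emph{forecast} is any map $\mathcal F$ from data to trajectories. The smallest error that can be guaranteed up to time $T$ is
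\[
\mathcal E(\varepsilon,T)=\inf_{\mathcal F}\ \sup_{K\in\mathcal K}\ \sup_{y}\ \sup_{t\le T}\ \sum_k\big|\mathcal F(y)_k(t)-c_k^K(t)\big| ,
\]
where $y$ runs over the $\varepsilon$-data for $K$. For a tolerance $e_0>0$, the \emph{horizon} is
$H(\varepsilon)=\sup\{T:\mathcal E(\varepsilon,T)\le e_0\}$. Whenever $L=\log(1/\varepsilon)$ appears, we assume $L\ge3$.

\section{Limits of prediction of aggregation kinetics}\label{sec:results}

\subsection{Recovery of the kernel}

\begin{thm}[One trajectory determines the kernel]\label{thm:kernel}
There are $C,\vartheta>0$, depending only on $\kappa$ and $I$, with the following property. Let $K$ and $\tilde K$ satisfy Assumption \ref{as:linear}, let $\varepsilon\ge0$, and suppose that $|c^K_k(t)-c^{\tilde K}_k(t)|\le\varepsilon$ for all $k$ and all $t\in I$. Then for every $n\ge1$
\[
\max_{i,j\le n}|K_{ij}-\tilde K_{ij}|\le (Cn)^{3n}\,\varepsilon^{\vartheta}.
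\]
\end{thm}

Exact data on any interval therefore determine $K$. Noisy data determine it within $\varepsilon^{\vartheta/2}$ up to sizes of order $L/\log L$. This range is optimal up to the factor $\log L$: by (\ref{eq:compare}) below, two kernels in $\mathcal K$ which agree up to a large multiple of $L$ have solutions within $\varepsilon$ of each other on $I$.

\subsection{The forecast error and the horizon}

\begin{thm}[Two-sided error bounds]\label{thm:main}
Assume (\ref{eq:range}). There are $\kappa_0,T_0$ depending on $\mu,\nu$, and $C$ depending on $\mu,\nu,\kappa,I$, such that the following holds.

(a) For every $\kappa$ and all $T\ge1$,
\[
\mathcal E(\varepsilon,T)\le C\exp\Big(CT-\frac{L}{C\,T^{\beta}\log L}\Big).
\]
This bound is achieved by solving (\ref{eq:smol}) with any kernel in $\mathcal K$ for which $y$ are $\varepsilon$-data.

(b) For $\kappa\ge\kappa_0$ and all $T\ge T_0$,
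\[
\mathcal E(\varepsilon,T)\ge \frac1C\min\Big\{1,\ \exp\Big(\frac TC-\frac{CL}{T^{\beta}}\Big)\Big\}.
\]
This bound holds even if only $c_1,\dots,c_9$ have to be forecast.
\end{thm}

\begin{corollary}[The horizon]\label{cor:horizon}
Assume (\ref{eq:range}) and $\kappa\ge\kappa_0$. For each sufficiently small tolerance $e_0$ there is $C$ such that, for all small $\varepsilon$,
\[
\frac1C\Big(\frac{L}{\log L}\Big)^{\alpha}\le H(\varepsilon)\le CL^{\alpha},\qquad \alpha=\frac{1-\lambda}{3-\lambda}.
\]
\end{corollary}

Indeed, the exponent in (a) tends to $-\infty$ when $T$ is a small multiple of $(L/\log L)^\alpha$, and the exponent in (b) is positive when $T$ is a large multiple of $L^\alpha$. Table \ref{tab} lists the exponents of the classes containing some standard kernels.

\begin{table}[h]
\begin{tabular}{|c|c|c|c|}
\hline
Member of the class & $(\mu,\nu)$ & $\beta$ & $\alpha$\\ \hline
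$1$ & $(0,0)$ & $2$ & $1/3$\\
$(ij)^{0.2}$ & $(1/5,1/5)$ & $10/3$ & $3/13$\\
$i^{0.5}+j^{0.5}$ & $(0,1/2)$ & $4$ & $1/5$\\
$(i^{1/3}+j^{1/3})(i^{-1/3}+j^{-1/3})$ & $(-1/3,1/3)$ & $2$ & $1/3$\\ \hline
\end{tabular}
\caption{\label{tab}Growth exponent $\beta$ and exponent $\alpha$ of the worst-case horizon over the class.}
\end{table}

\subsection{The value of additional knowledge}

If the kernel is known up to finitely many coefficients, the exponent rises from $\alpha\le1/3$ to $1$. For a linear space $\mathcal V$ of kernels, define $\mathcal E_{\mathcal V}$ as above, with $\mathcal K\cap\mathcal V$ in place of $\mathcal K$.

\begin{corollary}[Finitely many unknowns]\label{cor:finite}
Assume (\ref{eq:range}). If $\mathcal V$ has finite dimension, then $\mathcal E_{\mathcal V}(\varepsilon,T)\le C\varepsilon^\vartheta e^{CT}$, where $\vartheta>0$ and $C$ do not depend on $\varepsilon,T$. For $\kappa\ge\kappa_0$ there is a two-dimensional $\mathcal V$ such that $\mathcal E_{\mathcal V}(\varepsilon,T)\ge C^{-1}\min\{1,\varepsilon e^{T/C}\}$ for $T\ge T_0$.
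\end{corollary}

\section{Discussion}\label{sec:discussion}

The two bounds in Corollary \ref{cor:horizon} differ by a power of $\log\log(1/\varepsilon)$, and we do not know whether this factor can be removed. The exponent $\alpha$ refers to the worst case over a class, and the kernel which realises it is specially built. Individual kernels can be easier. For example, if the true kernel is constant, the forecast of Theorem \ref{thm:main}(a) is accurate up to time $L^{1/2-o(1)}$ (Remark \ref{rem:constant}). Our constants are not explicit, so the results do not assess the accuracy of the particular experiments in \cite{LTB}.

The initial data and the source are taken as known, and Theorem \ref{thm:kernel} relies on the mono-disperse start. The ballistic kernel satisfies Assumption \ref{as:linear} but has $\nu-\mu=7/6$, so it is covered by Theorem \ref{thm:kernel} only. The results concern the information contained in the data, and we make no claim about computational cost.

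Several ingredients have earlier sources. The short-time coefficients in Appendix B were studied by van Dongen \cite{vanDongen}. The size scale $t^\beta$ is known from scaling theory \cite{Leyvraz,Davies}, and Lemma \ref{lem:tails}(i) is a time-dependent counterpart of the stationary estimates in \cite{FLNV}. The norm and the summation by parts in Lemma \ref{lem:stability} are those of Fournier and Lauren\c cot \cite{FL}. Instabilities of driven aggregation were found in \cite{Ball} for systems with removal of large clusters. Our mechanism is closer to the sequestration networks of chemical kinetics \cite{Joshi}, and we reach the unstable state by Wa\.zewski's shooting method \cite{Hartman}.

\section{Conclusion}\label{sec:conclusion}

For a driven system started from monomers, with a kernel bounded below and of at most linear growth, a short exact record determines the kernel and hence the whole future. At finite precision the record determines about as many sizes as it has correct digits. Over the regular classes with a large comparison constant, the best guaranteed forecast lasts for a time $(\log(1/\varepsilon))^{(1-\lambda)/(3-\lambda)+o(1)}$. No method can do better from the same data without further knowledge of the kernel.

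\section*{Appendix}
\setcounter{subsection}{0}

The letter $C$ denotes a large constant which may change from one occurrence to the next. It is uniform over the class of kernels under consideration and does not depend on $\varepsilon$, on sizes or on time, unless we say otherwise. We write $x_+=\max(x,0)$ and $n_R=\sum_{k\ge R}c_k$, and we use the identity
\begin{equation}\label{eq:weak}
\sum_kf(k)Q_K(c)_k=\frac12\sum_{i,j}K_{ij}\big(f(i+j)-f(i)-f(j)\big)c_ic_j .
\end{equation}

\subsection{A-priori estimates}

\begin{lem}[Existence and analyticity]\label{lem:analytic}
Under Assumption \ref{as:linear}, problem (\ref{eq:smol}) has a unique solution, and its mass is $1+t$. For each $\tau$ there are $r,q,C>0$, depending only on $\kappa,\tau$, such that every $c_k$ extends holomorphically to the complex $r$-neighbourhood of $[0,\tau]$, with $|c_k|\le Ce^{-qk}$ there.
\end{lem}

{\it Proof.} Consider first the truncated systems, in which clusters above a given size are discarded. Their solutions are non-negative, have mass at most $1+t$, and satisfy (\ref{eq:weak}) with ``$\le$'' when $f\ge0$. For a function $q(t)\in(0,1]$ put
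\[
E=\sum_k(e^{qk}-1-qk)c_k,\qquad S_a=\sum_kk^a(e^{qk}-1)c_k .
\]
Then $E(0)\le q(0)^2$ and
\begin{equation}\label{eq:E}
\dot E\le q^2+\frac12\sum_{i,j}K_{ij}(e^{qi}-1)(e^{qj}-1)c_ic_j+\dot q\,S_1 .
\end{equation}
The middle term is at most $\kappa S_0S_1$, and $S_0\le E+q(1+t)$. Take $q=q_0e^{-\kappa(2+\tau)t}$. While $E\le q$ and $t\le\tau$, we get $\dot E\le q_0^2$, and so $E\le(1+\tau)q_0^2$. For small $q_0$ this is less than $q(\tau)$. Hence $E\le q$ on $[0,\tau]$. The Arzel\`a--Ascoli theorem now gives a solution of (\ref{eq:smol}) as a limit of truncated ones, and (\ref{eq:weak}) gives its mass.

Any solution is smooth in $t$, since all its moments are locally bounded. Let $c^{[m]}$ be its $m$-th Taylor coefficient at a point of $[0,\tau]$, and regard $\Phi_m(q)=\sum_ke^{qk}|c_k^{[m]}|$ as a formal power series in $q$. Write $\preceq$ for coefficient-wise domination. The exponential moment gives $\Phi_0\preceq C/(1-Cq)$. Since $K_{ij}((i+j)^p+i^p+j^p)\le3\kappa(i+j)^{p+1}$ for $p\ge0$, the equation gives
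\[
(m+1)\Phi_{m+1}\preceq\frac{3\kappa}{2}\,\partial_q\sum_{l=0}^m\Phi_l\Phi_{m-l}+\delta_{m,0}e^q .
\]
So $\sum_m\Phi_m(q)t^m$ is dominated by the solution of $\partial_t\Phi=\frac32\kappa\,\partial_q(\Phi^2)+e^q$ with initial value $C/(1-Cq)$. That solution is analytic near the origin by the Cauchy--Kovalevskaya theorem. The resulting derivative bounds are uniform on $[0,\tau]$, which proves analyticity and the stated estimate. Uniqueness follows, because the equation fixes all Taylor coefficients at $t=0$. $\square$

\begin{lem}[Size distribution at long times]\label{lem:tails}
Let $K\in\mathcal K$, $R\ge1$ and $s=s(t)=(1+t)^\beta$.

(i) If $K\ge\eta h$ with $0<\eta\le1$, then $\sum_k\min(k,R)c_k(t)\le AR^\gamma$ for all $t$, where $A=2/(\gamma\sqrt\eta)$.

(ii) $\sum_{k\ge R}kc_k(t)\le C(1+t)e^{-R/(Cs)}$ for all $t$.

(iii) $n_R(t)\ge(Cs)^{-1}e^{-CR/s}$ for $t\ge C$.
\end{lem}

{\it Proof.} It suffices to prove (i) and (ii) for the truncated systems.

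{\it Part 1.} Let $\varphi_R=\sum_k\min(k,R)c_k$, for real $R\ge1$. The function $\min(k,R)$ is subadditive. Keeping only the pairs $i,j\ge R$ in (\ref{eq:weak}), we get
\[
\dot\varphi_R\le1-\eta R^{1+\lambda}n_R^2 .
\]
We have $\varphi_R(0)=1<A$ and $\varphi_R\le1+t$. So if (i) fails, there is a first time at which $\varphi_R=AR^\gamma$ for some $R$, and there $\dot\varphi_R\ge0$. If $R>1$, comparison of the left derivatives in $R$ gives $n_R\ge\gamma AR^{\gamma-1}$. The same holds if $R=1$, since $n_1=\varphi_1$. As $1+\lambda+2\gamma-2=0$, we obtain $\dot\varphi_R\le1-\eta\gamma^2A^2<0$, a contradiction.

In particular $n_R\le AR^{\gamma-1}$. By (\ref{eq:range}), $\mu+\gamma>0$ and $\nu+\gamma<1$. Summation over dyadic blocks therefore gives
\begin{equation}\label{eq:dyadic}
\sum_{k\le R}k^{1+a}c_k\le C_0AR^{a+\gamma}\quad(a=\mu,\nu),\qquad
\sum_{k\ge R}k^{\nu}c_k\le C_0AR^{\nu+\gamma-1},
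\end{equation}
where $C_0$ depends only on $\mu,\nu$.

{\it Part 2.} Fix $T$, and use (\ref{eq:E}) on $[0,T]$ with $q=q_0(1-t/(2+2T))$. The middle term is at most $\kappa S_\mu S_\nu$. Suppose that $E\le q^{1-\gamma}$, and put $M=q^{1-\gamma}+qS_1$. Split $S_a$ at $k=1/q$. For $k\le1/q$ use $e^{qk}-1\le2qk$ and (\ref{eq:dyadic}). For $k>1/q$ use $e^{qk}-1\le3(e^{qk}-1-qk)$ and H\"older's inequality. This gives
\[
S_a\le Cq^{-a}(q^{1-\gamma})^{1-a_+}M^{a_+}\qquad(a=\mu,\nu).
\]
Since $\mu_++\nu<1$, $M\ge q^{1-\gamma}$ and $1-\gamma-\lambda=\gamma$, it follows that $S_\mu S_\nu\le Cq^\gamma M$. Hence
\[
\dot E\le Cq+(Cq^{1+\gamma}+\dot q)S_1 .
\]
Choose $q_0$ so that $q_0^\gamma(1+T)$ is a small constant. Then the bracket is negative, and $E\le Cq_0(1+T)<(q_0/2)^{1-\gamma}$. By continuity, $E\le q^{1-\gamma}$ on all of $[0,T]$. For $R\ge1/q$ this yields $\sum_{k\ge R}kc_k(T)\le Cq^{-\gamma}e^{-qR/2}$, which is (ii). For $R<1/q$, (ii) follows from the bound on the mass.

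{\it Part 3.} Fix a large $t$ and let $s=s(t)$. At time $t'$, the quantity $P_R=\sum_k(k-R)_+c_k$ equals $1+t'-\varphi_R$, and so it is non-decreasing in time. Choose $b=s/C$ with $A(2b)^\gamma\le(1+t)/4$, and put
\[
R_l=(2^l+1)b,\qquad t_l=(1-2^{-l-1})t\qquad(l\ge0).
\]
By (i), $P_{R_0}(t_0)\ge(1+t)/4$. Suppose that $P_{R_l}(t_l)\ge(1+t)e^{-x_l}$ with $x_l\ge1$. By (ii), sizes above $Cx_ls$ carry mass at most $\frac12(1+t)e^{-x_l}$ up to time $t$. Hence
\begin{equation}\label{eq:nlow}
n_{R_l}\ge\frac{(1+t)e^{-x_l}}{Cx_ls}\quad\text{on }[t_l,t].
\end{equation}
For $f(k)=(k-R_{l+1})_+$ and $i,j\ge R_l$ we have $f(i+j)-f(i)-f(j)\ge2R_l-R_{l+1}=b$. Thus, on $[t_l,t]$,
\[
\dot P_{R_{l+1}}\ge\kappa^{-1}b^{1+\lambda}n_{R_l}^2\ge C^{-1}x_l^{-2}e^{-2x_l},
\]
because $s^{\lambda-1}(1+t)^2=1$. Integrating over $[t_l,t_{l+1}]$, we may take $x_{l+1}=2x_l+2\log x_l+l+C$. This recursion first gives $\log x_l\le C(l+1)$, and then $x_l\le C2^l$. Now (iii) follows from (\ref{eq:nlow}) with the least $l$ such that $R_l\ge R$. $\square$

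\subsection{Recovery of the kernel}

{\it Proof of Theorem \ref{thm:kernel}.} Write $c=c^K$, $\tilde c=c^{\tilde K}$ and $D=K-\tilde K$. We first move the data to a disc around $t=0$. We then describe $c$ in that disc and solve for $D$.

{\it Part 1.} By Lemma \ref{lem:analytic}, $c_k-\tilde c_k$ is holomorphic and bounded by $Ce^{-qk}$ in a fixed neighbourhood of $[0,\tau_2]$. The harmonic measure of $I$ in this neighbourhood is at least some $\vartheta\in(0,1/2]$ on a small disc $|t|\le2r$, with $r\le1$. By the two-constants theorem \cite{Ransford}, $|c_k-\tilde c_k|\le C\varepsilon^\vartheta e^{-qk/2}$ on that disc. Since
\[
Q_D(c)=(\dot c-\dot{\tilde c})-\big(Q_{\tilde K}(c)-Q_{\tilde K}(\tilde c)\big),
\]
Cauchy's estimate gives
\begin{equation}\label{eq:residual}
|Q_D(c(t))_k|\le C\varepsilon^\vartheta\qquad(|t|\le r,\ k\ge1).
\end{equation}

{\it Part 2.} Define $a_1=1$ and $(k-1)a_k=\frac12\sum_{i+j=k}K_{ij}a_ia_j$. By induction, $a_k\ge(2\kappa)^{1-k}$. Let $A_k=\sum_jK_{kj}c_j$, and choose a constant $B\ge1/r$ such that $|A_k|\le(B-1)k$ on the disc. We claim that
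\begin{equation}\label{eq:short}
c_k(t)=a_kt^{k-1}+O(t^k),\qquad |c_k(t)|\le a_k|t|^{k-1}e^{Bk|t|}\qquad(|t|\le r).
\end{equation}
For $k=1$ this follows from $\dot c_1=1-A_1c_1$, which gives $|c_1|\le(1+|t|)e^{(B-1)|t|}$. For $k\ge2$, integrate along the segment from $0$ to $t$:
\[
c_k(t)=\int_0^t\exp\Big(-\int_{z}^tA_k\Big)\,\frac12\sum_{i+j=k}K_{ij}c_i(z)c_j(z)\,dz .
\]
By induction the integrand is at most $(k-1)a_k|z|^{k-2}e^{Bk|t|}$ in modulus, and its leading term is $(k-1)a_kz^{k-2}$. This proves (\ref{eq:short}).

{\it Part 3.} Let $k\le n$. The $k$-th equation reads
\begin{equation}\label{eq:row}
\sum_{j\ge1}D_{kj}c_kc_j=G_k,\qquad G_k=\frac12\sum_{i+j=k}D_{ij}c_ic_j-Q_D(c)_k .
\end{equation}
Write $c_kc_j=a_ka_jt^{k+j-2}\sum_{p\ge0}u_{jp}t^p$. By (\ref{eq:short}), $u_{j0}=1$. For $j\le n$, Cauchy's estimate on $|t|=1/(2Bn)$ gives $|u_{jp}|\le e(2Bn)^p$. Put $z_j=a_ka_jD_{kj}$, and let $g_j$ be the coefficient of $t^{k+j-2}$ in $G_k$. Then (\ref{eq:row}) becomes the triangular system
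\[
z_j+\sum_{l<j}u_{l,j-l}\,z_l=g_j .
\]
By induction, $|z_j|\le(2(1+e)Bn)^j\max_{l\le n}|g_l|$ for $j\le n$. Moreover $|g_l|\le r^{-2n}\max_{|t|\le r}|G_k|$ and $a_ka_j\ge(2\kappa)^{-2n}$. Therefore
\[
|D_{kj}|\le(Cn)^n\max_{|t|\le r}|G_k|\qquad(k,j\le n).
\]

For real $k\le n$, let $M(k,n)=\varepsilon^\vartheta+\max\{|D_{ij}|:i\le k,\ j\le n\}$, where an empty maximum is zero. Every entry of $D$ in the first term of $G_k$ has its smaller index at most $k/2$ and its larger index at most $k$. By the symmetry of $D$ and (\ref{eq:residual}),
\[
M(k,n)\le(Cn)^nM(k/2,k)\qquad(1\le k\le n).
\]
Apply this to $(n,n)$, $(n/2,n)$, $(n/4,n/2),\dots$, until the first argument drops below $1$. The exponents add up to at most $n+n+n/2+\dots=3n$. Hence $M(n,n)\le(Cn)^{3n}\varepsilon^\vartheta$. $\square$

\subsection{Growth of errors and the upper bounds}

For a sequence $d$ put
\[
\|d\|=\sum_{k\ge1}\Big|\sum_{j\ge k}d_j\Big| .
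\]
This is the supremum of $\sum_kf(k)d_k$ over $1$-Lipschitz $f$ with $f(0)=0$. Such $f$ satisfy $|f(i+j)-f(i)-f(j)|\le2\min(i,j)$. Consequently, for any symmetric $D$ and $c\ge0$,
\begin{equation}\label{eq:norm}
\sum_k|d_k|\le2\|d\|,\qquad \|Q_D(c)\|\le\sum_{i,j}|D_{ij}|\min(i,j)c_ic_j .
\end{equation}

\begin{lem}[Exponential growth at most]\label{lem:stability}
Let $c,\tilde c$ be solutions for kernels in $\mathcal K$, both obeying Lemma \ref{lem:tails}(i) with the constant $A$, and let $d=\tilde c-c$. Let $G\ge0$ be a symmetric kernel of at most linear growth with $|G_{i+1,j}-G_{ij}|\le\kappa_1h_{ij}/i$. Define $\Gamma$ by $\dot d=Q_G(\tilde c)-Q_G(c)+\Gamma$. Then, for almost every $t$,
\[
\frac{d}{dt}\|d\|\le8C_0\kappa_1A\,\|d\|+\|\Gamma\| .
\]
\end{lem}

{\it Proof.} Put $\Delta_k=\sum_{j\ge k}d_j$ and $\bar c=(c+\tilde c)/2$. At a fixed time define $f$ by $f(0)=0$ and $f(k)-f(k-1)=\operatorname{sgn}\Delta_k$. Let $w_{ij}=f(i+j)-f(i)-f(j)$, so that $w_{0j}=0$. By (\ref{eq:weak}),
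\[
\frac{d}{dt}\|d\|=\sum_kf(k)\dot d_k\le\sum_j\bar c_j\sum_id_iG_{ij}w_{ij}+\|\Gamma\| .
\]
Summation by parts turns the inner sum into
\[
\sum_{i\ge1}\Delta_iG_{ij}(\operatorname{sgn}\Delta_{i+j}-\operatorname{sgn}\Delta_i)
+\sum_{i\ge1}\Delta_{i+1}(G_{i+1,j}-G_{ij})w_{ij}.
\]
Every term of the first sum is non-positive. For the second, use $|w_{ij}|\le2\min(i,j)$ and, by (\ref{eq:dyadic}),
\[
\sum_j\frac{h_{ij}\min(i,j)}{i}\,\bar c_j\le2i^{\nu-1}\sum_{j\le i}j^{1+\mu}\bar c_j+2i^\mu\sum_{j>i}j^\nu\bar c_j\le4C_0Ai^{-\gamma}\le4C_0A.\qquad\square
\]

{\it Proof of Theorem \ref{thm:main}(a).} Let $K,\tilde K\in\mathcal K$ and $D=\tilde K-K$. Apply Lemma \ref{lem:stability} with $G=K$ and $\Gamma=Q_D(\tilde c)$. In (\ref{eq:norm}), bound the terms with $\max(i,j)>n$ by means of $|D_{ij}|\min(i,j)\le Cij$ and Lemma \ref{lem:tails}(ii). Gronwall's inequality gives
\begin{equation}\label{eq:compare}
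\sup_{t\le T}\|c^{\tilde K}-c^K\|\le C(1+T)^3e^{CT}\Big(\max_{i,j\le n}|D_{ij}|+e^{-n/(Cs(T))}\Big).
\end{equation}
If $y$ are $\varepsilon$-data for both kernels, the solutions differ by at most $2\varepsilon$ on $I$. For $n=L/(C\log L)$, Theorem \ref{thm:kernel} bounds the maximum in (\ref{eq:compare}) by $C\varepsilon^{\vartheta/2}$. This is absorbed by the second term, and (a) follows from (\ref{eq:norm}). $\square$

\begin{rem}[Constant kernel]\label{rem:constant}\normalfont
If $\mu=\nu=0$ and the true kernel $K$ is constant, then $\kappa_1=0$, and the factor $e^{CT}$ in (\ref{eq:compare}) is absent. The error is then at most $CT^3\exp(-L/(CT^2\log L))$. This tends to zero when $T$ is at most a small multiple of $L^{1/2}/\log L$.
\end{rem}

\subsection{An unstable kernel and the lower bounds}

For $N\ge10$ define a symmetric kernel $\Pi^N$ by
\[
\Pi^N_{3j}=\Pi^N_{j3}=j^\nu\min\{1,(j/N-1)_+\},
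\]
with all other entries zero. It lets clusters larger than $N$ capture trimers. Uniformly in $N$, we have $\Pi^N\le Ch$ and $|\Pi^N_{i+1,j}-\Pi^N_{ij}|\le Ch_{ij}/i$.

\begin{lem}[Sensitivity to invisible rates]\label{lem:unstable}
Assume (\ref{eq:range}). There are a kernel $K^*$ and constants $\kappa_0,N_0,T_0,C$ with the following properties. For all $N\ge N_0$ and $0<\zeta\le1$, the kernels $K^*$ and $K^*+\zeta\Pi^N$ satisfy Assumption \ref{as:regular} with $\kappa=\kappa_0$, and their solutions $c$ and $\tilde c$ satisfy
\begin{align}
\sup_{t\le\tau}\|\tilde c-c\|&\le C_\tau\,\zeta\,e^{-N/C_\tau}&&\text{for each }\tau,\label{eq:close}\\
\sup_{t\le T}\sum_{k\le9}|\tilde c_k-c_k|&\ge C^{-1}\min\big\{1,\ \zeta\exp(T/C-CN/T^\beta)\big\}&&\text{for }T\ge T_0.\label{eq:far}
\end{align}
Here $C_\tau$ does not depend on $N,\zeta$.
\end{lem}

{\it Proof.} The proof has three parts. We build a saddle in the dynamics of the first nine sizes, tune one rate so that the solution stays near this saddle, and show that $\Pi^N$ drives it away.

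We take $K^*=K^0+\eta h$, where the non-zero entries of the symmetric kernel $K^0$ are
\begin{gather*}
K^0_{kk}=1/k\quad(k=1,2,4,8),\qquad K^0_{12}=\delta(1+\sigma\theta),\qquad K^0_{14}=\delta,\\
K^0_{15}=\sigma,\qquad K^0_{17}=1,\qquad K^0_{35}=K^0_{36}=K^0_{39}=1/\delta .
\end{gather*}
Small positive numbers $\omega,\sigma,\delta,\rho,\eta$ will be fixed in this order, and $\theta>0$ last. Once they are fixed, Assumption \ref{as:regular} holds with some $\kappa_0$. Estimate (\ref{eq:close}) then follows from Lemma \ref{lem:stability} with $G=K^*$, together with (\ref{eq:norm}) and Lemma \ref{lem:tails}(ii).

{\it Part 1.} Put $X_k=c_k$ for $k=1,2,4,8$, and $X_k=c_k/\delta$ for $k=3,5,6,7,9$. For $\eta=0$ these variables obey a closed system $\dot X=F(X)$:
\begin{align*}
\dot X_1&=1-X_1^2+O(\delta),& \dot X_3&=(1+\sigma\theta)X_1X_2-X_3(X_5+X_6+X_9),\\
\dot X_2&=\tfrac12(X_1^2-X_2^2)+O(\delta),& \dot X_5&=X_1X_4-\sigma X_1X_5-X_3X_5,\\
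\dot X_4&=\tfrac14(X_2^2-X_4^2)+O(\delta),& \dot X_6&=\sigma X_1X_5-X_3X_6,\\
\dot X_8&=\tfrac18(X_4^2-X_8^2)+O(\delta),& \dot X_9&=X_3X_6-X_3X_9,\qquad \dot X_7=-X_1X_7 .
\end{align*}
Each $O(\delta)$ is $\delta$ times a quadratic form with bounded coefficients, so $F$ makes sense for $\delta=0$. The source of the instability is as follows. A $5$-mer removes one trimer if it meets a trimer first, and two if it first becomes a $6$-mer. A surplus of trimers therefore reduces their own consumption.

For $\delta=0$ the system has the equilibrium $p_\theta$ given by
\[
X_1=X_2=X_4=X_8=1,\quad X_7=0,\quad X_5=\theta,\quad X_3=1/\theta-\sigma,\quad X_6=X_9=\sigma\theta/X_3 .
\]
Let also $\sigma=0$. Then $F$ does not depend on $\theta$, and the points $p_\theta$ form a curve of equilibria. On the trajectory starting from $(1,0,\dots,0)$, the variables $X_1,X_2,X_4,X_8$ tend to $1$ exponentially, and $X_6=X_7=X_9=0$. Hence $X_3-X_5=\int_0^t(X_2-X_4)$ has a finite limit $\Delta$. From $\dot X_5=1+o(1)-X_5(X_5+\Delta+o(1))$ we see that $X_5$ tends to the positive root $\theta_*$ of $\theta(\theta+\Delta)=1$. So the trajectory converges to $p_*=p_{\theta_*}$.

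The Jacobian at $p_*$ is block triangular, with eigenvalues
\[
-2,\ -1,\ -\tfrac12,\ -\tfrac14,\ -1,\ -1/\theta_*,\ -1/\theta_*,\ -(\theta_*+1/\theta_*),\ 0 .
\]
Its null vector is the tangent $v_*=e_5-\theta_*^{-2}e_3$ to the curve, where $e_k$ are the coordinate vectors. The left null vector $\ell_*$ with $\ell_*(v_*)=1$ has $\ell_*(e_5)=-\ell_*(e_3)=(1+\theta_*^{-2})^{-1}$. Any nearby matrix $J$ has a simple real eigenvalue $\Lambda$ near $0$, with right and left eigenvectors $v,\ell$ which depend smoothly on $J$ and satisfy $\ell(v)=1$. We fix a Euclidean norm on $\Real^9$ and $m>0$ such that $\langle J\xi,\xi\rangle\le-m|\xi|^2$ on $\ker\ell$ for all these $J$.

Now let $|\theta-\theta_*|\le\omega$, let $\sigma>0$ be small, keep $\delta=0$, and take $J=DF(p_\theta)$. The components $1,2,4,8$ of $v$ vanish, since these variables form a closed subsystem which does not have the eigenvalue $\Lambda$. The linear form $Y=X_3-X_5-2X_6-X_9$ satisfies
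\[
\dot Y=(1+\sigma\theta)X_1X_2-X_1X_4-\sigma X_1X_5 .
\]
Linearising, we get $\Lambda Y(v)=-\sigma v_5$. Here $v_5$ is near $1$ and $Y(v)$ is near $-1-\theta_*^{-2}$, so $\Lambda>0$. By the implicit function theorem, the equilibria $p_\theta$ persist for small $\delta>0$ and depend continuously on $\theta$. Their eigenvalue $\Lambda$ stays in a compact subset of $(0,1)$, and $-\ell(e_3)$ stays bounded below by a positive constant.

{\it Part 2.} Let $\eta>0$. By Lemma \ref{lem:tails}(i) and (\ref{eq:dyadic}), both $c$ and $\tilde c$ satisfy
\begin{equation}\label{eq:weakcoupling}
\eta\sum_jj^\nu c_j\le2C_0\gamma^{-1}\sqrt\eta\qquad\text{for all }t .
\end{equation}
So while $X$ is bounded, the full system with kernel $K^*$ gives $|\dot X-F(X)|\le C_\delta\sqrt\eta$.

Choose $t_1$ at which the trajectory with $\sigma=\delta=\eta=0$ is within $\omega^2$ of $p_*$. If $\sigma,\delta,\eta$ are successively small enough, then $X(t_1)-p_\theta=-(\theta-\theta_*)v_*+O(\omega^2)$. Write $X-p_\theta=uv+\xi$ with $\xi\in\ker\ell$. Then
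\begin{equation}\label{eq:entry}
u(t_1)=-(\theta-\theta_*)+O(\omega^2),\qquad \xi(t_1)=O(\omega^2).
\end{equation}
Consider the shrinking box $|u|,|\xi|\le R(t)=\rho+\frac\omega2e^{-m(t-t_1)/2}$. On its two kinds of faces,
\begin{align*}
\frac{d}{dt}(|\xi|-R)&\le-\frac m2R+CR^2+C_\delta\sqrt\eta&&\text{if }|\xi|=R,\\
\frac{d}{dt}(|u|-R)&\ge\Lambda R+\frac m2(R-\rho)-CR^2-C_\delta\sqrt\eta&&\text{if }|u|=R,
\end{align*}
where $C$ is absolute. Take $\omega\ll m$, $\rho\ll\min(\omega,\Lambda)$, and then $\eta$ small. The first expression is negative. The second is positive: use the term $\Lambda R$ when $R\le2\rho$, and the term $\frac m2(R-\rho)$ otherwise.

A trajectory can therefore leave the box only through $u=\pm R$, and it crosses these faces transversally. Let $\Theta_\pm$ be the set of $\theta\in[\theta_*-\omega,\theta_*+\omega]$ for which there is a first time $t\ge t_1$ with $|u|\ge R$, and $\pm u>0$ at that time. The solution depends continuously on $\theta$ by Lemma \ref{lem:stability}, so both sets are relatively open. They are disjoint, and by (\ref{eq:entry}) each contains an endpoint of the interval. Hence some $\theta$ belongs to neither. We fix this $\theta$. Then there is $t_2$ such that
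\begin{equation}\label{eq:stay}
|X(t)-p_\theta|\le C\rho\qquad(t\ge t_2).
\end{equation}

{\it Part 3.} Let $d=\tilde c-c$ and $Z=\tilde X-X$, and now write $Z=uv+\xi$ with $\xi\in\ker\ell$. If $|Z|$ exceeds $\rho$ on $[0,T]$, then (\ref{eq:far}) holds. So assume that $|Z|\le\rho$ there. We may also require $\sqrt\eta\le\rho$. Up to (\ref{eq:V}), constants may depend on $\sigma,\delta$, but not on $\rho,\eta,\theta,N,\zeta$. Put
\[
g=\zeta\,\tilde c_3\sum_j\Pi^N_{3j}\tilde c_j\ge0 .
\]
The only effect of $\zeta\Pi^N$ on the first nine equations is the term $-(g/\delta)e_3$. The first nine components of $Q_{\eta h}(\tilde c)-Q_{\eta h}(c)$ are $O(\sqrt\eta\,\|d\|)$. This follows from (\ref{eq:weakcoupling}) and the fact that $j\mapsto h_{kj}$ is Lipschitz for $k\le9$. Using (\ref{eq:stay}) and $|Z|\le C\|d\|$, we obtain on $[t_2,T]$
\[
\dot Z=JZ-(g/\delta)e_3+O(\rho\|d\|).
\]
Next apply Lemma \ref{lem:stability} with $G=\eta h$, for which $\kappa_1A\le C\sqrt\eta$. The remainder $\Gamma=Q_{K^0}(\tilde c)-Q_{K^0}(c)+\zeta Q_{\Pi^N}(\tilde c)$ has norm at most $C|Z|+6g$. Altogether, almost everywhere on $[t_2,T]$,
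\begin{align*}
\dot u&\ge\Lambda u-C\rho\|d\|+g/C,\\
\frac{d}{dt}|\xi|&\le-m|\xi|+C\rho\|d\|+Cg,\\
\frac{d}{dt}\|d\|&\le C\rho\|d\|+C(|u|+|\xi|)+Cg .
\end{align*}
With this $C$, choose $w_1,w_2\in(0,1)$ such that $C(w_1+w_2)\le1/(2C)$ and $Cw_2\le\min(mw_1,\Lambda/2)$. The number $\rho$ of Part 2 is taken so small that also $3C\rho\le\Lambda w_2/2$. Then $V=u-w_1|\xi|-w_2\|d\|$ satisfies
\begin{equation}\label{eq:V}
\dot V\ge\Lambda u-\frac\Lambda2|u|-\frac\Lambda2w_2\|d\|+\frac g{2C}\ \ge\ \Lambda V-\frac\Lambda2|V|+\frac g{2C}.
\end{equation}
The last step is checked separately for $u\ge0$ and $u<0$.

All parameters are now fixed, and constants may depend on them. By (\ref{eq:close}) at $\tau=t_2$, and by (\ref{eq:V}) with $\Lambda<1$,
\begin{equation}\label{eq:Vlow}
V(t)\ge-C\zeta e^{2t-N/C}\qquad(t_2\le t\le T).
\end{equation}
Let $T_1=\min(T,N/C_1)$, where $C_1$ is a large constant. For large $T_0$ and $N_0$, the interval $[T_1/2,T_1/2+1]$ lies in $[t_2,T_1]$. On it $\tilde c_3\ge1/C$, because $\tilde X$ is close to $p_\theta$. Since $\Pi^N_{3j}\ge1$ for $j\ge2N$, Lemma \ref{lem:tails}(iii) gives on this interval
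\[
g\ge g_0=C^{-1}\zeta\,T_1^{-\beta}\exp(-CN/T_1^\beta).
\]
Choose $C_1$, then $T_0$, then $N_0$ large. For $t\le T_1$ the right-hand side of (\ref{eq:Vlow}) is then, in modulus, as small a fraction of $g_0$ as we wish. Integrating (\ref{eq:V}) over the interval, we find $V(T_1/2+1)\ge g_0/C$. From that time on $V$ is positive and $\dot V\ge\Lambda V/2$. Using $T_1\le T$ and $N/T_1^\beta\le N/T^\beta+C_1^\beta$, we get
\[
V(T)\ge C^{-1}g_0e^{\Lambda T/4}\ge C^{-1}\zeta\exp(T/C-CN/T^\beta).
\]
Since $V\le u\le C|Z|$, this proves (\ref{eq:far}). $\square$

{\it Proof of Theorem \ref{thm:main}(b).} In Lemma \ref{lem:unstable} take $\zeta=1$ and $N=CL$, with $C$ so large that $N\ge N_0$ and, by (\ref{eq:close}), $|\tilde c_k-c_k|\le\varepsilon$ on $I$ for all $k$. The restriction of $c$ to $I$ is then $\varepsilon$-data for both kernels. Any forecast returns the same trajectory in the two cases. In one of them its error is at least half of the left-hand side of (\ref{eq:far}). $\square$

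{\it Proof of Corollary \ref{cor:finite}.} The span of $\mathcal K\cap\mathcal V$ has finite dimension. On it, $\sup_{i,j}|D_{ij}|/h_{ij}$ is a norm, and so is $\max_{i,j\le n}|D_{ij}|$ for some fixed $n$. The two norms are equivalent. By Theorem \ref{thm:kernel}, two kernels in $\mathcal K\cap\mathcal V$ with common $\varepsilon$-data differ by at most $C\varepsilon^\vartheta h$. Lemma \ref{lem:stability} and (\ref{eq:norm}) give the upper bound. For the lower bound, let $\mathcal V$ be spanned by $K^*$ and $\Pi^{N_0}$, and repeat the preceding proof with $N=N_0$ and $\zeta=\varepsilon/C$. $\square$

\end{document}
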